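\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Ex{{\mathbb E}}
\def\pmin{p_{\A}^{\min}}
\def\pmax{p_{\A}^{\max}}
\def\pC{p_{\mathscr C}^{(s,r)}}
\def\pM{p_{\mathscr M}^{(s,r)}}
\def\pD{p_{\Delta}^{(s,r)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Second-order error bounds for standard bi-quadratic programming via a square-root P\'olya theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ling, He and Qi bounded the optimal value of a {\it standard bi-quadratic program} (StBQP) from below using P\'olya's multiplier of bidegree $(s,r)$, and from above using a grid, both with relative error $O(1/s+1/r)$. We show that no fixed multiplier converges faster, whereas a multiplier of the same bidegree chosen by linear programming has relative error $O((n+m)^2(1/s^2+1/r^2))$ in dimensions $n$ and $m$. This order in $s$ and $r$ is optimal. The proof rests on a new degree bound: a form of fixed degree in $n$ variables that is positive on the simplex, with ratio $\kappa$ of maximum to minimum, has a multiplier of degree $O(n\sqrt\kappa)$ such that both the multiplier and the product have positive coefficients. We also sharpen the grid bound to a constant that is attained whenever $s+2\le n/2$ and $r+2\le m/2$, and is asymptotically sharp otherwise. Both results extend to multi-quadratic programs.
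\end{abstract}

\section{Introduction}

This paper concerns the {\it standard bi-quadratic program} (StBQP)
\begin{equation}\label{bqp}
\pmin=\min\Big\{p_\A(x,y):=\sum_{i,j=1}^n\sum_{k,l=1}^m a_{ijkl}x_ix_jy_ky_l~\Big|~x\in\Delta_n,\ y\in\Delta_m\Big\},
\end{equation}
where $n,m\ge2$ and $\A=(a_{ijkl})$ belongs to the space $\mathcal S_{n,m}$ of real tensors symmetric in $i,j$ and in $k,l$. We write $|x|$ for the \emph{linear form} $x_1+\dots+x_n$, so that the simplex is $\Delta_n=\{x\in\R^n_+\mid |x|=1\}$. The problem arises in portfolio selection \cite{BLQZ}. It is NP-hard, since it contains standard quadratic programming. Errors are measured against the range $W_\A=\pmax-\pmin$, where $\pmax$ is the maximum of $p_\A$ on $\Delta_n\times\Delta_m$.

Bomze and de Klerk \cite{BK} obtained a polynomial time approximation scheme for quadratic forms on one simplex by pairing a grid search with P\'olya's theorem. De Klerk, Laurent and Parrilo \cite{KLP} treated every fixed degree. Ling, He and Qi \cite{LHQ} carried the method over to \eqref{bqp}. For $s,r\in\N$, with $\Delta_n(s)=\{x\in\Delta_n\mid (s+2)x\in\N^n\}$, their two bounds are
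\begin{align*}
\pC&=\max\{\lambda\mid |x|^s|y|^r(p_\A-\lambda|x|^2|y|^2)\text{ has nonnegative coefficients}\},\\
\pD&=\min\{p_\A(x,y)\mid x\in\Delta_n(s),\ y\in\Delta_m(r)\}.
\end{align*}
These satisfy $\pC\le\pmin\le\pD$. We recall their main theorem, together with the effective P\'olya theorem of Powers and Reznick.

\begin{theorem}\label{known}
{\rm (i) \cite[Theorem 4.2]{LHQ}} For all $s,r\in\N$,
\[
\pmin-\pC\le\frac{s+r+4}{(s+1)(r+1)}W_\A,\qquad \pD-\pmin\le\frac{s+r+4}{(s+2)(r+2)}W_\A .
\]
{\rm (ii) \cite{PR}} Let $f=\sum f_\alpha x^\alpha$ be a form of degree $d$ with minimum $f_{\min}>0$ on $\Delta_n$. Then $|x|^kf$ has positive coefficients whenever $k+d>\binom d2 f_{\min}^{-1}\max_\alpha(\pm f_\alpha\,\alpha!/d!)$.
\end{theorem}

All these estimates are of first order. Second-order rates are known for semidefinite hierarchies on the sphere \cite{FF}, on the simplex \cite{Slot} and on product sets \cite{Mag}, but they concern sums of squares, not polynomials with nonnegative coefficients. For the grid on one simplex, second-order bounds were proved in \cite{KLS,KLSV}, with constants depending on a minimizer or on the coefficients.

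Multipliers adapted to the given polynomial are older than P\'olya's theorem; see Poincar\'e \cite{Poi} and Meissner \cite{Mei}. For univariate polynomials, Curtiss \cite{Cur} bounded their degree in terms of the arguments of the roots. For a quadratic his bound is of the order of the square root of P\'olya's exponent. His argument uses factorization, and we know of no such bound in several variables.

We prove one in Theorem \ref{polya}. It leads to our main result, Theorem \ref{main}, which replaces both estimates of Theorem \ref{known}(i) by second-order ones that are uniform in $\A$. The new lower bound keeps the type and the degree of the certificate and only frees the multiplier. Theorem \ref{lowerM} shows that this freedom is necessary and that the resulting order in $s,r$ is optimal. The new grid estimate is a short application of a recent rounding theorem of Pinasco \cite{Pin}. Its interest lies in the constant (Theorem \ref{lowerG}), since the order alone would also follow from \cite{AB}.

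We use the following notation. The Euclidean inner product, norm and unit sphere of $\R^n$ are $\ip\cdot\cdot$, $\|\cdot\|$ and $S$, and integrals over $S$ use surface measure. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $u_+=\max\{u,0\}$. The all-ones tensor is $\mathcal E$, so $p_{\mathcal E}=|x|^2|y|^2$. The relation $f\succeq0$ means that all coefficients of the polynomial $f$ are nonnegative. For a form $P$, we denote by $P(\partial)$ the corresponding differential operator and by $\hat P$ the symmetric multilinear form with $\hat P(z,\dots,z)=P(z)$.

\section{Preliminaries}

We quote two results. The second is needed only for the grid.

\begin{theorem}[Banach \cite{Ban}]\label{banach}
If a form $P$ of degree $D$ takes values in $[-1,1]$ on $S$, then $\hat P(z_1,\dots,z_D)\in[-1,1]$ whenever all $\|z_i\|\le1$.
\end{theorem}

\begin{theorem}[{Pinasco \cite[Theorem 3.1]{Pin}}]\label{round}
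Let $u_1,\dots,u_t$ lie in the unit ball of a Euclidean space. Let $\theta\in[0,1]^t$ have integer sum $k$, where $1\le k\le t-1$. Then there is $z\in\{0,1\}^t$ with sum $k$ such that
\[
\Big\|\sum_{i=1}^t(z_i-\theta_i)u_i\Big\|^2\le\frac{k(t-k)}{t-1}.
\]
\end{theorem}

Next we show that the square root of a nonnegative form is semiconvex. This phenomenon is familiar from the decomposition lemma of Fefferman and Phong \cite{FP}. We give a direct proof because we need a constant independent of $n$.

\begin{lemma}\label{semi}
Let $P$ be a form of degree $2d\ge4$ with $0\le P\le1$ on $S$. Let $\sigma>0$ and $R=\sqrt{P+\sigma^2}$. For all $z,z_0$ in the unit ball,
\[
R(z)-R(z_0)-\ip{\nabla R(z_0)}{z-z_0}\ge-2^d\|z-z_0\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $\|z\|\le1$ and $\|v\|=1$, and write $R(z+tv)^2=\sum_jg_jt^j$. By Theorem \ref{banach}, $g_j$ has modulus at most $\binom{2d}j$ for $j\ge1$, so these moduli add up to at most $4^d$. Consider the quartic
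\[
g_0+g_1t+g_2t^2+g_3t^3+4^dt^4 .
\]
For $t^2\le1$ it is at least $R(z+tv)^2$, and for $t^2\ge1$ it is at least $g_0$. Hence it is nonnegative on $\R$, and so equals $\|A+Bt+Et^2\|^2$ for some $A,B,E\in\R^2$. Comparing coefficients gives
\[
g_0=\|A\|^2,\quad g_1=2\ip AB,\quad g_2=\|B\|^2+2\ip AE,\quad\|E\|=2^d .
\]
By the Cauchy--Schwarz inequality,
\[
\frac{d^2}{dt^2}R(z+tv)\Big|_{t=0}=\frac{4g_0g_2-g_1^2}{4g_0^{3/2}}\ge\frac{2\ip AE}{\|A\|}\ge-2^{d+1}.
\]
The claim follows from Taylor's formula.
\end{proof}

\begin{lemma}\label{parts}
Let $P$ be a form of degree $2d$ and let $k\in\N$. Let $\mu\in C^{2d}(\R^n\setminus\{0\})$ be positively homogeneous of degree $-2k-n$. Then for all $z\in\R^n$,
\[
\int_S\ip\omega z^{2k+2d}\,(P(\partial)\mu)(\omega)\,d\omega=\frac{(2k+2d)!}{(2k)!}\,P(z)\int_S\ip\omega z^{2k}\mu(\omega)\,d\omega .
\]
\end{lemma}

\begin{proof}
If $g\in C^1(\R^n\setminus\{0\})$ is positively homogeneous of degree $1-n$, then $\int_S\partial_ig=0$. Indeed, the integral of $\partial_ig$ over $\{1\le\|\omega\|\le2\}$ is $\log2\int_S\partial_ig$, while the two boundary terms in the divergence theorem cancel. Therefore $\int_Su\,\partial_iv=-\int_Sv\,\partial_iu$ for homogeneous $C^1$ functions $u,v$ whose degrees add up to $1-n$.

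Use this rule to move the $2d$ derivatives, one at a time, from $\mu$ to $\ip\omega z^{2k+2d}$. After $j$ moves, the next one involves functions of degrees $2k+2d-j$ and $-2k-n-(2d-j-1)$, whose sum is $1-n$. The total sign is $(-1)^{2d}=1$. Finally,
\[
P(\partial_\omega)\ip\omega z^{2k+2d}=\frac{(2k+2d)!}{(2k)!}P(z)\ip\omega z^{2k}.\qedhere
\]
\end{proof}

\section{Approximation of copositive tensor cones}

A tensor $\mathcal G\in\mathcal S_{n,m}$ is copositive if $p_{\mathcal G}\ge0$ on $\R^n_+\times\R^m_+$. In \cite{LHQ} the cone of these tensors is approximated by the polyhedral cone $\mathscr C^{s,r}_{n,m}=\{\mathcal G\mid |x|^s|y|^rp_{\mathcal G}\succeq0\}$. We enlarge it as follows.

\begin{definition}
A \emph{multiplier} of bidegree $(s,r)$ is a nonzero polynomial $q(x,y)\succeq0$ that is homogeneous of degree $s$ in $x$ and of degree $r$ in $y$. The cone $\mathscr M^{s,r}_{n,m}$ consists of all $\mathcal G\in\mathcal S_{n,m}$ such that $q\,p_{\mathcal G}\succeq0$ for some multiplier $q$ of bidegree $(s,r)$.
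\end{definition}

Thus $\mathscr M^{s,r}_{n,m}$ is a union of polyhedral cones, one of which is $\mathscr C^{s,r}_{n,m}$. Its members are copositive, because a multiplier is positive on the open orthant. It grows with $s$ and $r$, because $q$ may be multiplied by $|x|$ or $|y|$. Membership is a linear feasibility problem. The unknowns are the coefficients of $q$, which are nonnegative and may be taken to sum to one. As for $\mathscr C^{s,r}_{n,m}$, there is one inequality for each point of $\Delta_n(s)\times\Delta_m(r)$.

To construct multipliers, we look for $\mu>0$ with $P(\partial)\mu>0$ and apply Lemma \ref{parts}. The idea of applying $P(\partial)$ to a negative power of the Euclidean norm is due to Reznick \cite{Rez}. We replace the Euclidean ball by a convex body that is strongly curved where $P$ is small.

Let $K\subset\R^n$ be a convex body with $0$ in its interior. We call $\omega$ \emph{normalized} if $\max_{z\in K}\ip\omega z=1$. A maximizer $z_0$ is then called an \emph{apex}, and
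\[
K(\omega,\lambda)=\{z\in K\mid\ip\omega z\ge1-\lambda\}
\]
is the \emph{cap} of depth $\lambda$. The point of the next lemma is that the depth is proportional to the square root of the minimum of $P$.

\begin{lemma}\label{cap}
Let $P$ be a form of degree $2d\ge4$ with $\sigma^2\le P\le1$ on $S$, where $\sigma>0$. Let $0<\eta\le1$ and $\lambda=2^{-d-13}\eta^2\sigma$. There is a convex body $K$ with $0$ in its interior such that, for every normalized $\omega$ with apex $z_0$,
\begin{equation}\label{flat}
(1-\eta)P(z_0)\le P(z)\le(1+\eta)P(z_0)\qquad\text{for all }z\in K(\omega,\lambda).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
R=\sqrt{P+\sigma^2},\qquad\psi(t)=t-\sigma-\sigma\log(t/\sigma),\qquad F(z)=2^d\|z\|^2+\psi(R(z)).
\]
Note that $0\le\psi'(t)\le1$ for $t\ge\sigma$. Let $z,z_0$ lie in the unit ball and put $\rho=R(z)/R(z_0)$. Then
\[
\psi(R(z))-\psi(R(z_0))=\psi'(R(z_0))\,(R(z)-R(z_0))+\sigma(\rho-1-\log\rho).
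\]
By Lemma \ref{semi} and the inequality $\log\rho\le2(\sqrt\rho-1)$, it follows that
\begin{equation}\label{breg}
F(z)-F(z_0)-\ip{\nabla F(z_0)}{z-z_0}\ge\sigma(\rho-1-\log\rho)\ge\sigma(\sqrt\rho-1)^2 .
\end{equation}
In particular, $F$ is convex on the unit ball. Let $K=\{z\mid\|z\|\le1,\ F(z)\le2^d\}$. We have $F(0)=0$ and $F>2^d$ on $S$. Hence $K$ is a convex body inside the open unit ball, $0$ is interior to it, and $F=2^d$ on its boundary.

Now let $z_0$ be an apex for $\omega$. On the unit ball, $\psi(R)\le R-\sigma\le\sqrt P\le\|z\|^2$. Thus $2^d\le(2^d+1)\|z_0\|^2$, which gives $\|z_0\|^{2d}\ge1-d2^{-d}\ge1/2$. Therefore $P(z_0)\ge\sigma^2/2$ and
\begin{equation}\label{three}
R(z_0)^2\le3P(z_0).
\end{equation}
By Euler's identity,
\[
\beta:=\ip{\nabla F(z_0)}{z_0}=2^{d+1}\|z_0\|^2+\psi'(R(z_0))\frac{d\cdot P(z_0)}{R(z_0)}\in(0,2^{d+2}].
\]
So $\nabla F(z_0)\ne0$, and the Lagrange condition at $z_0$ gives $\nabla F(z_0)=\beta\omega$. For $z\in K(\omega,\lambda)$, the left side of \eqref{breg} is then at most $\beta\lambda$. Hence $(\sqrt\rho-1)^2\le2^{-11}\eta^2\le(\eta/45)^2$. Since $(1+\tau)^4-1\le15\tau$ for $0\le\tau\le1$, the number $\rho^2$ differs from $1$ by at most $\eta/3$. As $P(z)-P(z_0)=(\rho^2-1)R(z_0)^2$, inequality \eqref{three} yields \eqref{flat}.
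\end{proof}

\begin{lemma}\label{positive}
For every even $D\ge2$ there is $\eta_D\in(0,1]$, depending only on $D$, with the following property. Let $P$ be a positive definite form of degree $D$ on $\R^n$, $n\ge2$. Let $K$ be a convex body with $0$ in its interior that satisfies \eqref{flat}, for all normalized $\omega$, with $\eta=\eta_D$ and some $\lambda\in(0,\eta]$. Let $N\ge2Dn/\lambda$ be an integer and put
\[
L(\omega)=\int_K\ip\omega z_+^N\,dz .
\]
Then $P(\partial)(1/L)>0$ on $\R^n\setminus\{0\}$.
\end{lemma}

\begin{proof}
Away from $0$, the function $L$ is positive and of class $C^{N-1}$, and $N-1\ge D$. By homogeneity it suffices to consider a normalized $\omega$. Let $z_0$ be an apex. Let $Z$ be a random point of $K$ with density proportional to $\ip\omega z_+^N$, and put
\[
h=1-\ip\omega Z\in[0,1),\qquad\theta=\frac h{1-h},\qquad\zeta=\frac Z{1-h},\qquad T=1+\frac\theta\lambda .
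\]

\emph{Step 1: the moments of $T$.} Let $A(u)$ be the $(n-1)$-dimensional volume of the section $\{z\in K\mid\ip\omega z=1-u\}$. For $0<u'<u$, the homothety with centre $z_0$ and ratio $u'/u$ maps the section at depth $u$ into the section at depth $u'$. Hence $A(u)/u^{n-1}$ is nonincreasing. The density of $h$ is therefore a nonincreasing function times the beta density proportional to $u^{n-1}(1-u)^N$. Since $\theta$ increases with $h$, Chebyshev's association inequality bounds $\Ex\theta^j$ by its value under that beta law. For $1\le j\le D$ this gives
\[
\Ex\theta^j\le\frac{n(n+1)\cdots(n+j-1)}{N(N-1)\cdots(N-j+1)}\le\Big(\frac{2Dn}N\Big)^j\le\lambda^j .
\]
Consequently $\Ex T^D\le2^D$.

\emph{Step 2: the values of $\hat P$.} By equivalence of norms, there is $B\ge1$, depending only on $D$, such that a polynomial of degree at most $D$ in at most $D$ variables, bounded in modulus by $1$ on $\{t\ge0,\ \sum t_i\le1\}$, has all coefficients bounded in modulus by $B$.

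Let $1\le j\le D$ and $v_1,\dots,v_j\in K(\omega,\lambda)-z_0$. The cap is convex and contains $z_0$. By \eqref{flat}, the polynomial $P(z_0+\sum t_iv_i)-P(z_0)$ is thus bounded in modulus by $\eta P(z_0)$ on $\{t\ge0,\ \sum t_i\le1\}$. Its coefficient of $t_1\cdots t_j$ is $\frac{D!}{(D-j)!}\hat P(v_1,\dots,v_j,z_0,\dots,z_0)$. Hence
\begin{equation}\label{mixed}
\pm\hat P(v_1,\dots,v_j,z_0,\dots,z_0)\le B\eta P(z_0).
\end{equation}

The vector $v=(Z-z_0)/\max\{1,h/\lambda\}$ lies in $K(\omega,\lambda)-z_0$. Since $\zeta=(1+\theta)Z$ and $(1+\theta)h=\theta$, we have
\begin{equation}\label{split}
\zeta=z_0+\theta z_0+cv,\qquad0\le\theta\le\eta T,\qquad c=\max\{1+\theta,\theta/\lambda\}\le T .
\end{equation}
Let $Z_1,\dots,Z_D$ be copies of $Z$ with any joint distribution, and let $\zeta_i,T_i$ be the corresponding variables. Expand $\hat P(\zeta_1,\dots,\zeta_D)$ into $3^D$ terms by \eqref{split}. One term is $P(z_0)$. Every other term contains a vector $v_i$ or a factor $\theta_i$, so by \eqref{mixed} and \eqref{split} its modulus is at most $B\eta P(z_0)T_1\cdots T_D$. H\"older's inequality and Step 1 now give
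\begin{equation}\label{near}
\pm\big(\Ex\hat P(\zeta_1,\dots,\zeta_D)-P(z_0)\big)\le6^DB\eta P(z_0).
\end{equation}

\emph{Step 3: the derivative.} Differentiation under the integral sign shows that the Taylor polynomial of order $D$ of $t\mapsto L(\omega+t)/L(\omega)$ is $\sum_{j=0}^D\binom Nj\Ex\ip t\zeta^j$. The term of degree $D$ in the Taylor expansion of its reciprocal is therefore
\[
\sum_Jw_J\prod_{i=1}^l\Ex\ip t\zeta^{j_i},\qquad w_J=(-1)^l\prod_{i=1}^l\binom N{j_i},
\]
where $J=(j_1,\dots,j_l)$ runs over the $2^{D-1}$ compositions of $D$ into positive parts. For any vectors $z_1,\dots,z_D$ we have $P(\partial_t)\prod_i\ip t{z_i}=D!\,\hat P(z_1,\dots,z_D)$. Hence
\[
\frac{L(\omega)}{D!}\,\big(P(\partial)(1/L)\big)(\omega)=\sum_Jw_J\,\Ex\hat P(\zeta_J),
\]
where $\zeta_J$ consists of $l$ independent copies of $\zeta$, repeated $j_1,\dots,j_l$ times respectively.

Each $w_J$ has modulus at most $N^D$. The sum $\sum_Jw_J$ is the coefficient of $u^D$ in $(1+u)^{-N}$. As $D$ is even, it equals $\binom{N+D-1}D\ge N^D/D!$. By \eqref{near},
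\[
\sum_Jw_J\,\Ex\hat P(\zeta_J)\ge N^DP(z_0)\Big(\frac1{D!}-2^{D-1}6^DB\eta\Big).
\]
This is positive for $\eta=\eta_D:=(12^DD!\,B)^{-1}$.
\end{proof}

We can now prove the degree bound on which our error analysis rests.

\begin{theorem}[Square-root P\'olya theorem]\label{polya}
For every $d\ge2$ there is $C_d\ge1$, depending only on $d$, such that the following hold for all $n\ge2$, all $\kappa\ge1$ and all integers $k\ge C_d\,n\sqrt\kappa$.

{\rm (i)} Let $P$ be a positive definite form of degree $2d$ on $\R^n$ with $\max_SP\le\kappa\min_SP$. There are a form $Q$ of degree $2k$ and positive continuous functions $\mu,\mu'$ on $S$ such that
\[
Q(z)=\int_S\ip\omega z^{2k}\mu(\omega)\,d\omega,\qquad P(z)Q(z)=\int_S\ip\omega z^{2k+2d}\mu'(\omega)\,d\omega .
\]

{\rm (ii)} Let $f$ be a form of degree $d$ that is positive on $\Delta_n$, with $\max_{\Delta_n}f\le\kappa\min_{\Delta_n}f$. There is a form $q$ of degree $k$ such that all coefficients of $q$ and of $qf$ are positive.
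\end{theorem}

\begin{proof}
(i) Let $\eta=\eta_{2d}$ and $C_d=2^{d+14}d\,\eta^{-2}$. Scale $P$ so that $\max_SP=1$, and put $\sigma=\kappa^{-1/2}$. Take $K$ and $\lambda\le\eta$ from Lemma \ref{cap}. Then $N=2k+n\ge4dn/\lambda$. By Lemma \ref{positive}, the function $\mu=1/L$ satisfies $\mu>0$ and $P(\partial)\mu>0$. It is positively homogeneous of degree $-2k-n$, so Lemma \ref{parts} gives the claim, with $\mu'$ a positive multiple of $P(\partial)\mu$.

(ii) Apply (i) to $P(z)=f(z_1^2,\dots,z_n^2)$. The coefficient of $z^{2\alpha}$ in $Q$ is a positive multiple of $\int_S\omega^{2\alpha}\mu(\omega)\,d\omega$, and so is positive. The same holds for $PQ$. Let $q(z_1^2,\dots,z_n^2)$ be the sum of those terms of $Q$ in which all exponents are even. Since $P$ has only such terms, the corresponding part of $PQ$ is $(qf)(z_1^2,\dots,z_n^2)$.
\end{proof}

For comparison, Reznick's theorem \cite{Rez} makes $\|z\|^{2k}P$ a sum of powers of linear forms with $k$ of order $n\kappa$. Fang and Fawzi \cite{FF} reach the order $n\sqrt\kappa$ with that multiplier, but their conclusion is only that the product is a sum of squares, which does not imply (ii).

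\section{Quality of approximation}

The cones of the previous section give the bound
\[
\pM=\sup\{\lambda\mid\A-\lambda\mathcal E\in\mathscr M^{s,r}_{n,m}\},\qquad\pC\le\pM\le\pmin\le\pD .
\]
A multiplier that works for $\lambda$ works for every smaller value. So $\pM$ can be computed to any accuracy by bisection on $[\pC,\pD]$. Each step is a linear program, whose size is polynomial in $n$ and $m$ for fixed $s$ and $r$.

For the grid we define
\begin{equation}\label{gamma}
\gamma_n(s)=\frac{h(n-h)}{(n-1)(s+2)^2},\qquad\text{where }h=\min\{s+2,\lfloor n/2\rfloor\}.
\end{equation}
Note that $\gamma_n(s)\le\min\{1/(s+2),\ n/(2(s+2)^2)\}$.

\begin{lemma}\label{oneblock}
If a quadratic form $g$ is nonnegative on $\Delta_n$, then $\max_{\Delta_n(s)}g\ge(1-\gamma_n(s))\max_{\Delta_n}g$.
\end{lemma}

\begin{proof}
Let $x^*$ be a maximizer on $\Delta_n$, with support $I$ of size $t$, and put $a=s+2$. As in \cite{KLSV}, we round within the face supported on $I$. The point $x^*$ is in the relative interior of that face. By the first- and second-order optimality conditions, there is a linear map $U$ with $g(x)=g(x^*)-\|U(x-x^*)\|^2$ on the face. For $i\in I$, the vector $u_i=U(e_i-x^*)$ satisfies $\|u_i\|^2=g(x^*)-g(e_i)\le g(x^*)$.

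Write $ax^*=b+\theta$ with $b\in\N^n$ and $\theta\in[0,1)^n$. Then $k=|\theta|$ is an integer with $k\le\min\{a,t-1\}$. If $k=0$, then $x^*$ is a grid point. Otherwise, Theorem \ref{round} provides a $0/1$ vector $z$ supported on $I$ such that $x=(b+z)/a\in\Delta_n(s)$ and
\[
g(x^*)-g(x)=\frac1{a^2}\Big\|\sum_{i\in I}(z_i-\theta_i)u_i\Big\|^2\le\frac{k(t-k)}{(t-1)a^2}\,g(x^*).
\]
Finally, $(t-k)/(t-1)\le(n-k)/(n-1)$, and $k(n-k)\le h(n-h)$ because $k\le a$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for all $n,m\ge2$, $s,r\in\N$ and $\A\in\mathcal S_{n,m}$,
\begin{equation}\label{main1}
\pmin-\pM\le\min\left\{\frac{s+r+4}{(s+1)(r+1)},\ \frac{C(n+m)^2}{(\min\{s,r\}+2)^2}\right\}W_\A
\end{equation}
and
\begin{equation}\label{main2}
\pD-\pmin\le\big[1-(1-\gamma_n(s))(1-\gamma_m(r))\big]W_\A .
\end{equation}
\end{theorem}

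\begin{proof}
The first bound in \eqref{main1} follows from $\pM\ge\pC$ and Theorem \ref{known}(i). In particular, the error never exceeds $4W_\A$, and we may assume $W_\A>0$. We prove the second bound with $C=200C_4^2$. Let $t=\min\{s,r\}$. For $t\le2$ the bound $4W_\A$ suffices. For $t\ge3$, put
\[
k=t-2\ge\frac{t+2}5,\qquad\varepsilon=\frac{2C_4^2(n+m)^2}{k^2}.
\]
It is enough to bound the error by $4\varepsilon W_\A$, so we may assume $\varepsilon\le1$.

Let $g=(p_\A-\pmin|x|^2|y|^2)/W_\A$. Then $0\le g\le|x|^2|y|^2$ on $\R^n_+\times\R^m_+$. Regard
\[
f(x,y)=16g(x,y)+\varepsilon(|x|+|y|)^4
\]
as a quartic form in $n+m$ variables. On $\Delta_{n+m}$ we have $|x||y|\le1/4$, so $\varepsilon\le f\le2$. Since $k=C_4(n+m)\sqrt{2/\varepsilon}$, Theorem \ref{polya}(ii) gives a nonzero form $q\succeq0$ of degree $k$ with $qf\succeq0$.

The substitution $(x,y)\mapsto(|y|x,|x|y)$ preserves nonnegativity of coefficients, and
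\[
f(|y|x,|x|y)=16|x|^2|y|^2\big(g+\varepsilon|x|^2|y|^2\big).
\]
Hence $\tilde q=|x|^2|y|^2q(|y|x,|x|y)$ is a multiplier of bidegree $(t,t)$ with $\tilde q\,(g+\varepsilon|x|^2|y|^2)\succeq0$. This means that
\[
\A-(\pmin-\varepsilon W_\A)\mathcal E\in\mathscr M^{t,t}_{n,m}\subseteq\mathscr M^{s,r}_{n,m},
\]
which proves \eqref{main1}.

For \eqref{main2}, let $G=\pmax|x|^2|y|^2-p_\A$. It is nonnegative on $\Delta_n\times\Delta_m$ and equals $W_\A$ at a minimizer $(x^*,y^*)$ of $p_\A$. Lemma \ref{oneblock}, applied to $G(\cdot,y^*)$, gives $\bar x\in\Delta_n(s)$ with $G(\bar x,y^*)\ge(1-\gamma_n(s))W_\A$. Applied to $G(\bar x,\cdot)$, it gives $\bar y\in\Delta_m(r)$ with $G(\bar x,\bar y)\ge(1-\gamma_n(s))(1-\gamma_m(r))W_\A$. This is \eqref{main2}.
\end{proof}

The constant in \eqref{main2} is at most
\[
\min\left\{\frac{s+r+3}{(s+2)(r+2)},\ \frac n{2(s+2)^2}+\frac m{2(r+2)^2}\right\},
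\]
so it improves on Theorem \ref{known}(i) for all parameters. One can also estimate $\pmin$ from below by subtracting the worst-case error from $\pD$. Unlike $\pM$, that estimate charges the worst-case error on every instance and does not come with a coefficient certificate.

We now examine how far Theorem \ref{main} can be improved. The next result also holds with $(n,s)$ replaced by $(m,r)$.

\begin{theorem}\label{lowerM}
Let $n,m\ge2$ and $s,r\in\N$.

{\rm (i)} For every multiplier $q$ of bidegree $(s,r)$ there is $\A$ with $W_\A>0$ such that $q\,p_{\A-\lambda\mathcal E}\succeq0$ implies $\pmin-\lambda\ge W_\A/(16(s+1))$.

{\rm (ii)} There is $\A$ with $W_\A>0$ and $\pmin-\pM\ge\dfrac{\min\{n,s+2\}}{16(s+2)^2}\,W_\A$.
\end{theorem}

\begin{proof}
In both parts we take $p_\A=f(x_1,\dots,x_\nu)|y|^2$ with $\pmin=0$, and we write $\lambda=-\varepsilon$. Given a multiplier $q$, set $y=\mathbf1$. Then, for $i=n,n-1,\dots,\nu+1$ in turn, divide by the largest possible power of $x_i$ and set $x_i=0$. This produces a nonzero form $q_0(x_1,\dots,x_\nu)\succeq0$ of degree $s'\le s$, depending only on $q$ and $\nu$. The relation $q\,p_{\A+\varepsilon\mathcal E}\succeq0$ implies
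\begin{equation}\label{reduced}
q_0\cdot\big(f+\varepsilon(x_1+\dots+x_\nu)^2\big)\succeq0 .
\end{equation}

(i) Take $\nu=2$ and write $q_0=\sum c_jx_1^jx_2^{s'-j}$, with $c_j=0$ for $j\notin[0,s']$. Along a maximal run of positive coefficients, the ratios $\pi_j=c_{j-1}/(c_{j-1}+c_j)$ pass from $0$ to $1$ in at most $s+1$ steps. The increasing steps cover $[1/3,2/3]$. Hence some $j$ satisfies
\[
\pi_j\ge\tfrac13,\qquad\pi_{j-1}\le\tfrac23,\qquad\delta:=\pi_j-\pi_{j-1}\ge\frac1{3(s+1)} .
\]
Put $U=c_{j-2}+c_{j-1}$ and $V=c_{j-1}+c_j$, and scale $q_0$ so that $U+V=1$. Then $\pi_j=c_{j-1}/V$ and $1-\pi_{j-1}=c_{j-1}/U$. It follows that $c_{j-1}=(1+\delta)UV$. It also follows that $U/V\in[1/3,3]$, whence $UV\ge3/16$.

Choose $f=(Vx_1-Ux_2)^2$, so that $0<W_\A\le1$. The coefficient of $x_1^jx_2^{s'+2-j}$ in \eqref{reduced} is
\[
V^2c_{j-2}-2UVc_{j-1}+U^2c_j+\varepsilon=UV-c_{j-1}+\varepsilon=\varepsilon-\delta UV .
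\]
Thus $\varepsilon\ge1/(16(s+1))$.

(ii) Take $\nu=\min\{n,s+2\}$, $X=x_1+\dots+x_\nu$ and $f=\sum_{i\le\nu}x_i^2-X^2/\nu$. Then $W_\A=(\nu-1)/\nu$. Define a linear functional by $\ell(x^\alpha)=\prod_{i\le\nu}(\alpha_i+1)$. For $|\alpha|=s'$, put $t_i=1/(\alpha_i+1)$ and $Y=\sum_{i\ne j}t_it_j$. Multiplying $x^\alpha$ by $x_i^2$ multiplies $\ell$ by $1+2t_i$. Multiplying it by $x_ix_j$ with $i\ne j$ multiplies $\ell$ by $(1+t_i)(1+t_j)$. Therefore
\[
\frac{\ell(x^\alpha X^2)}{\ell(x^\alpha)}=\nu^2+2\nu\sum_it_i+Y\in(0,4\nu^2],\qquad\frac{\ell(x^\alpha f)}{\ell(x^\alpha)}=-\frac Y\nu .
\]
Two applications of the arithmetic--geometric mean inequality give
\[
Y\ge\nu(\nu-1)\Big(\prod_it_i\Big)^{2/\nu}\ge\frac{\nu^3(\nu-1)}{(s+\nu)^2}.
\]
If \eqref{reduced} holds, then $\ell(x^\alpha(f+\varepsilon X^2))\ge0$ for some monomial $x^\alpha$ of $q_0$. Hence
\[
\varepsilon\ge\frac Y{4\nu^3}\ge\frac{\nu\,W_\A}{4(s+\nu)^2}\ge\frac{\nu\,W_\A}{16(s+2)^2}.\qedhere
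\]
\end{proof}

So for fixed $n$ and $m$, the worst-case relative error of $\pM$ has the exact order $(s+2)^{-2}+(r+2)^{-2}$. No multiplier chosen independently of $\A$ does better than first order.

For the grid, let $h$ be as in \eqref{gamma}. Put $\gamma'_n(s)=\gamma_n(s)$ if $n$ divides $s+2-h$, and $\gamma'_n(s)=\big(\frac{s+2}{s+3}\big)^2\gamma_n(s)$ otherwise.

\begin{theorem}\label{lowerG}
For all $n,m\ge2$ and $s,r\in\N$ there is $\A$ with $W_\A=1$ and
\[
\pD-\pmin\ge1-(1-\gamma'_n(s))(1-\gamma'_m(r)).
\]
In particular, \eqref{main2} is attained whenever $s+2\le n/2$ and $r+2\le m/2$. For any $n,m$ it is attained at arbitrarily large levels $s,r$.
\end{theorem}

\begin{proof}
Let $a=s+2$. Choose $b\in\N^n$ with $|b|=a-h$ and with entries differing by at most one. Put $c=(b+\frac hn\mathbf1)/a\in\Delta_n$. For $x\in\Delta_n(s)$, the vector $ax-b$ is integral with sum $h$, so
\[
a^2\|x-c\|^2=\|ax-b\|^2-h^2/n\ge h(n-h)/n .
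\]
Let $j$ be the remainder of $a-h$ modulo $n$. The vector $a(c-\mathbf1/n)$ has $j$ entries $1-j/n$ and $n-j$ entries $-j/n$. Evaluating at the vertices gives
\[
M:=\max_{x\in\Delta_n}\|x-c\|^2=\frac{n-1}n+\frac{2j}{na}+\frac{j(n-j)}{na^2}\le\frac{n-1}n\Big(1+\frac1a\Big)^2 .
\]
The last inequality holds because $j(n-j)-(n-1)=(j-1)(n-1-j)\le2a(n-1-j)$. If $j=0$, then $M=(n-1)/n$. Hence the quadratic form $u(x)=\|x-|x|c\|^2/M$ maps $\Delta_n$ onto $[0,1]$ and is at least $\gamma'_n(s)$ on $\Delta_n(s)$. Define $v(y)$ in the same way, and take
\[
p_\A=|x|^2|y|^2-(|x|^2-u(x))(|y|^2-v(y)).\qedhere
\]
\end{proof}

We close this section with the standard multi-quadratic program. Here $p_\A(x^{(1)},\dots,x^{(d)})$ is a quadratic form in each of $d$ blocks and is minimized over $\Delta_{n_1}\times\dots\times\Delta_{n_d}$, with all $n_i\ge2$. The bounds $p_{\mathscr M}^{(r_1,\dots,r_d)}$ and $p_\Delta^{(r_1,\dots,r_d)}$ are defined as before, using multipliers of degree $r_i$ in $x^{(i)}$ and the grids $\Delta_{n_i}(r_i)$. The following second-order estimates are the counterparts of the first-order ones in \cite[Theorem 4.3]{LHQ}.

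\begin{theorem}
Let $n=n_1+\dots+n_d$ and $k=\min_ir_i-2d+2$. If $k\ge\sqrt2\,C_{2d}\,n$, then
\[
\pmin-p_{\mathscr M}^{(r_1,\dots,r_d)}\le\frac{2C_{2d}^2n^2}{k^2}\,W_\A .
\]
For all $r_1,\dots,r_d\in\N$,
\[
p_\Delta^{(r_1,\dots,r_d)}-\pmin\le\Big[1-\prod_{i=1}^d(1-\gamma_{n_i}(r_i))\Big]W_\A ,
\]
and this constant is attained if $r_i+2\le n_i/2$ for every $i$.
\end{theorem}

\begin{proof}
Let $\Pi=\prod_i|x^{(i)}|$, $g=(p_\A-\pmin\Pi^2)/W_\A$ and $\varepsilon=2C_{2d}^2n^2/k^2\le1$; the case $W_\A=0$ is trivial. The form
\[
f=d^{2d}g+\varepsilon\Big(\sum_i|x^{(i)}|\Big)^{2d}
\]
satisfies $\varepsilon\le f\le2$ on $\Delta_n$. Take $q$ of degree $k$ from Theorem \ref{polya}(ii). The substitution $x^{(i)}\mapsto x^{(i)}\prod_{j\ne i}|x^{(j)}|$ turns $f$ into $d^{2d}\Pi^{2d-2}(g+\varepsilon\Pi^2)$. So $\Pi^{2d-2}$ times the image of $q$ is a multiplier for $g+\varepsilon\Pi^2$, of degree $\min_ir_i$ in each block. This proves the first inequality.

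The second follows by applying Lemma \ref{oneblock} to $\pmax\Pi^2-p_\A$, one block at a time. It is attained by $p_\A=\Pi^2-\prod_i(|x^{(i)}|^2-u_i(x^{(i)}))$, with $u_i$ as in the proof of Theorem \ref{lowerG}.
\end{proof}

\section{Numerical illustration}

All values in this section come from closed formulas.

\begin{example}
Let $n=2$ and $p_\A=(x_1-x_2)^2|y|^2$, so that $\pmin=0$ and $W_\A=1$. The coefficient of $x^\xi$ in $|x|^s((x_1-x_2)^2-\lambda|x|^2)$ is a positive multiple of $(\xi_1-\xi_2)^2-(s+2)-\lambda(s+1)(s+2)$. Hence $\pC=-1/(s+1)$ for even $s$.

The best multiplier is the classical one \cite{Cur}. For $\varepsilon=\tan^2(\phi/2)$,
\[
(x_1-x_2)^2+\varepsilon|x|^2=(1+\varepsilon)(x_1^2-2x_1x_2\cos\phi+x_2^2).
\]
If $\phi=\pi/(s+2)$, multiplication by $\sum_{j=0}^s\sin((j+1)\phi)\,x_1^jx_2^{s-j}$ gives a positive multiple of $x_1^{s+2}+x_2^{s+2}$. If $0<\phi<\pi/(s+2)$, the values at $(e^{\mathrm i\phi},1)$ of all monomials of degree $s+2$ lie in an open half-plane bounded by a line through $0$. No nonzero form of that degree with nonnegative coefficients can then vanish at this point, so no multiplier exists. Thus $\pM=-\tan^2\frac\pi{2(s+2)}$, and the errors are as follows.
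\begin{center}
\begin{tabular}{lcccc}\toprule
$s$&4&8&18&98\\\midrule
$\pmin-\pC$&0.2000&0.1111&0.0526&0.0101\\
$\pmin-\pM$&0.0718&0.0251&0.0062&0.00025\\\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}
The next table compares the guaranteed relative errors of the grid, for dimensions and levels used in the experiments of \cite{LHQ}.
\begin{center}
\begin{tabular}{lccc}\toprule
$(s,r)$&Theorem \ref{known}(i)&\eqref{main2}, $(n,m)=(2,4)$&\eqref{main2}, $(n,m)=(5,8)$\\\midrule
$(3,5)$&0.3429&0.0661&0.1038\\
$(13,17)$&0.1193&0.0081&0.0130\\\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

The first-order rate of the lower bound in \cite{LHQ} is caused by fixing the multiplier. Once the multiplier is chosen by linear programming, certificates with nonnegative coefficients converge at second order, and no faster. For the grid, the worst-case error is now known exactly when the denominators are at most half the dimensions, and up to a factor $1+O(1/s+1/r)$ in general.

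Two points remain open. First, the constant $C$ produced by our proof is very large, and we have not tried to reduce it. Second, \eqref{main1} is quadratic in the dimensions, while the lower bound of Theorem \ref{lowerM}(ii) is linear in them. The second-order term in \eqref{main1} thus takes over only when $\min\{s,r\}$ exceeds a constant multiple of $(n+m)^2$. We do not know whether $n\sqrt\kappa$ in Theorem \ref{polya}(ii) can be replaced by $\sqrt{n\kappa}$.

\begin{thebibliography}{99}
\bibitem{AB} Ambrus, G., Bozzai, R.: Colorful vector balancing. arXiv:2302.10865 (2023)
\bibitem{Ban} Banach, S.: \"Uber homogene Polynome in $(L^2)$. Studia Math. \textbf{7}, 36--44 (1938)
\bibitem{BK} Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. \textbf{24}, 163--185 (2002)
\bibitem{BLQZ} Bomze, I.M., Ling, C., Qi, L., Zhang, X.: Standard bi-quadratic optimization problems and unconstrained polynomial reformulations. J. Global Optim. \textbf{52}, 663--687 (2012)
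\bibitem{Cur} Curtiss, D.R.: Recent extensions of Descartes' rule of signs. Ann. of Math. \textbf{19}, 251--278 (1918)
\bibitem{KLP} de Klerk, E., Laurent, M., Parrilo, P.A.: A PTAS for the minimization of polynomials of fixed degree over the simplex. Theor. Comput. Sci. \textbf{361}, 210--225 (2006)
\bibitem{KLS} de Klerk, E., Laurent, M., Sun, Z.: An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. SIAM J. Optim. \textbf{25}, 1498--1514 (2015)
\bibitem{KLSV} de Klerk, E., Laurent, M., Sun, Z., Vera, J.C.: On the convergence rate of grid search for polynomial optimization over the simplex. Optim. Lett. \textbf{11}, 597--608 (2017)
\bibitem{FF} Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. \textbf{190}, 331--360 (2021)
\bibitem{FP} Fefferman, C., Phong, D.H.: On positivity of pseudo-differential operators. Proc. Natl. Acad. Sci. USA \textbf{75}, 4673--4674 (1978)
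\bibitem{LHQ} Ling, C., He, H., Qi, L.: Error analysis of approximation algorithm for standard bi-quadratic programming. arXiv:1501.02871 (2015)
\bibitem{Mag} Magron, V.: Convergence rates for polynomial optimization on set products. arXiv:2505.18580 (2025)
\bibitem{Mei} Meissner, E.: \"Uber positive Darstellungen von Polynomen. Math. Ann. \textbf{70}, 223--235 (1911)
\bibitem{Pin} Pinasco, D.: Small subset sums in Euclidean space: the sharp constant and its extremal families. arXiv:2611.39059 (2026)
\bibitem{Poi} Poincar\'e, H.: Sur les \'equations alg\'ebriques. C. R. Acad. Sci. Paris \textbf{97}, 1418--1419 (1883)
\bibitem{PR} Powers, V., Reznick, B.: A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra. J. Pure Appl. Algebra \textbf{164}, 221--229 (2001)
\bibitem{Rez} Reznick, B.: Uniform denominators in Hilbert's seventeenth problem. Math. Z. \textbf{220}, 75--97 (1995)
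\bibitem{Slot} Slot, L.: Sum-of-squares hierarchies for polynomial optimization and the Christoffel--Darboux kernel. SIAM J. Optim. \textbf{32}, 2612--2635 (2022)
\end{thebibliography}

\end{document}
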